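# Learning Deep Random Networks from Fewer Samples than Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Jeon and Van Roy show that an optimal Bayesian learner of a random multi-layer perceptron with $P$ weights incurs error $\tilde O(P/T)$ over $T$ samples. We ask whether the learner really pays for every layer, and we find that it does not. For independent Gaussian weights, width $N$, input dimension $d$, and ReLU or leaky ReLU units, the error is $\tilde O(Nd/T+N/\sqrt T)$ at *every* depth. For the shaped ReLU we prove a matching lower bound in the wide limit. Up to logarithmic factors the learning curve is $\min\{1,\,N/\sqrt T,\,P/T\}$, so a square-root law precedes the parametric rate. With orthogonal weights of the same covariance, the curve is instead $\min\{1,\,P/T\}$.

## 1 Introduction

A network of width $N$ and depth $L$ has $P\approx N^2L$ weights. Worst-case analysis via VC dimension gives a sample complexity of order $PL$. Jeon and Van Roy (2024) remove one factor of $L$ by averaging over a Gaussian prior. They suggest that learning from fewer than $P$ samples calls for dependence among the weights, and they leave lower bounds for networks open.

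We ask how much of the parameter count is paid when the weights are *independent*. Two degeneracies could make this question uninteresting. In the normalization of Jeon and Van Roy, the signal power halves at each layer. Even after rescaling, a deep ReLU network maps all inputs to nearly parallel vectors. We therefore fix the signal power at one and allow a leaky ReLU of any slope. This includes the *shaped* ReLU, whose nonlinearity is tuned to the depth so that inputs remain separated.

Our first result is that $\tilde O(Nd/\epsilon+N^2/\epsilon^2)$ samples suffice for error $\epsilon$, whatever the depth and the slope. The reason is that a stretch of consecutive layers behaves like one wide hidden layer. The weights of that layer are long products of random matrices, and such products have low numerical rank.

Our second result is that the dependence on $\epsilon$ cannot be improved. For wide shaped networks with $d=N$ and unit noise, we determine the error up to logarithmic factors:

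| Weights | $T\le N^2$ | $N^2\le T\le N^2L$ | $N^2L\le T\le N^2L^2$ | $T\ge N^2L^2$ |
|---|---|---|---|---|
| Gaussian | $1$ | $N/\sqrt T$ | $N/\sqrt T$ | $P/T$ |
| Orthogonal | $1$ | $1$ | $P/T$ | $P/T$ |

The Gaussian curve has no transition at $T=P$. The two priors have the same weight covariance and the same infinite-width kernel, yet at moderate accuracy their sample complexities differ by a factor of nearly $L$. It is the prior with independent weights that is easier to learn.

## 2 Related Works

### 2.1 Sample Complexity of Deep Networks

The closest work is that of Jeon, Zhu, and Van Roy (2022) and Jeon and Van Roy (2024). We use their notion of error, and Lemma 1 is their layerwise decomposition applied to blocks of layers. We know of no earlier bound for these processes that is sublinear in depth uniformly over the slope.

Worst-case complexity grows at least with the parameter count, whether it is measured by VC dimension (Bartlett et al., 2019) or by covering numbers (Ou and Bölcskei, 2024). Size-independent bounds (Golowich et al., 2018; Sellke, 2023) involve the product of the Frobenius norms of the layers, which is about $N^{(L-1)/2}$ under our priors.

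Cui et al. (2023) and Barbier et al. (2025) compute Bayes-optimal errors at fixed depth with methods of statistical physics. Hanin and Zlokapa (2024) study Bayesian inference in deep shaped networks perturbatively, with fewer samples than input dimensions.

### 2.2 Random Networks at Large Depth

Shaped leaky ReLUs were developed by Zhang et al. (2022) and Li et al. (2022). The collapse of angles without shaping is well known. Jakub and Nica (2024) study it at finite width, and Matzberger and Prochno (2026) determine its cost for recovering the *input* of a known network. Lemma 4 is a form of this collapse that is uniform in the slope.

The decay of singular values in matrix products is classical (Newman, 1986), and Lemma 2 uses the standard volume argument. Saxe et al. (2014) and Pennington et al. (2017) used the contrast with orthogonal products to explain training speed. We show that it also governs the information in the labels.

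Lemma 5 is in the spirit of the Euler–Maruyama scheme and of the view of residual networks as ensembles of shallow ones (Veit et al., 2016). Our lower bound uses the van Trees inequality along a parameter-dependent vector field, as in Gill and Levit (1995).

## 3 A Framework for Deep Random Networks

### 3.1 Notation

Inner products of vectors are *normalized*: for $u,v\in\mathbb R^n$, we write $\langle u,v\rangle=u^\top v/n$ and $\|u\|^2=\langle u,u\rangle$. For a random vector, $\|u\|_{L^2}^2=\mathbb E\|u\|^2$. Scalar functions, including $|\cdot|$, act entrywise, and $\odot$ is the entrywise product. For an $N\times N$ matrix $F$, we use the usual norms $\|F\|_{\rm op}$ and $\|F\|_{\rm F}$, the singular values $s_1(F)\ge s_2(F)\ge\cdots$, and $\tau(F)=\operatorname{tr}(F)/N$. The letters $c,C$ denote positive absolute constants.

### 3.2 Data Generating Process

For $\gamma\in[0,1]$, let
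$$\phi(z)=az+b|z|,\qquad a=\sqrt{1-\gamma},\qquad b=\sqrt\gamma .$$
These are the leaky ReLUs in the scaling of He et al. (2015). The choice $\gamma=1/2$ gives $\sqrt2\,\mathrm{ReLU}$, and $\gamma=1/L$ gives the shaped ReLU. For $L\ge2$, the network computes
$$U_0=X,\qquad U_\ell=\phi(A_\ell U_{\ell-1})\in\mathbb R^N\quad(1\le\ell<L),\qquad f(X)=A_LU_{L-1}\in\mathbb R .$$
It has $P=(L-2)N^2+Nd+N$ weights, denoted collectively by $\theta$. The data are $X_t\overset{iid}\sim\mathcal N(0,I_d)$ and $Y_{t+1}=f(X_t)+W_{t+1}$, where $W_t\overset{iid}\sim\mathcal N(0,\sigma^2)$.

Under the **Gaussian prior**, the weights are independent centered Gaussians with variance one over the fan-in. Under the **orthogonal prior**, $d=N$ and $A_1,\ldots,A_{L-1}$ are instead independent Haar orthogonal matrices.

### 3.3 Error

Let $H_t=(X_0,Y_1,\ldots,Y_t,X_t)$. The optimal error is
$$\mathcal L_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\left[\mathbf d_{\rm KL}\big(\mathbb P(Y_{t+1}\in\cdot|\theta,H_t)\,\|\,\mathbb P(Y_{t+1}\in\cdot|H_t)\big)\right].$$
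The rate-distortion function $\mathbb H_\epsilon$ is the infimum of $\mathbb I(\theta;\tilde\theta)$ over randomized functions $\tilde\theta$ of $\theta$ with $\mathbb I(Y_1;\theta|\tilde\theta,X_0)\le\epsilon$. Jeon and Van Roy (2024) establish that $\mathcal L_T=\mathbb I(H_T;\theta)/T$ and that
$$\mathbb I(Y_T;\theta|H_{T-1})\le\mathcal L_T\le\mathcal L_1,\qquad \min\{\mathbb H_\epsilon/T,\ \epsilon\}\le\mathcal L_T\le\mathbb H_\epsilon/T+\epsilon.\tag{1}$$

### 3.4 Requisite Results

Under either prior, a hidden weight matrix $A$ has the same law as $-A$, so the odd and even parts of $\phi$ are uncorrelated. Hence $\mathbb E\|\phi(Au)-\phi(Av)\|^2\le\|u-v\|^2$, with equality when $v=0$. We say that layers are *nonexpansive*. In particular, $\mathbb E\|U_\ell\|^2=\mathbb Ef(X)^2=1$. Under the Gaussian prior, if $u$ and $v$ make angle $\vartheta$, the formula of Cho and Saul (2009) gives
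$$\mathbb E\|\phi(Au)-\phi(Av)\|^2=\|u-v\|^2-\frac{4\gamma}\pi\|u\|\|v\|(\sin\vartheta-\vartheta\cos\vartheta).\tag{2}$$
Note that $\sin\vartheta-\vartheta\cos\vartheta\ge c\vartheta^3$ on $[0,\pi]$.

**Lemma 1 (block decomposition).** *Partition the layers into consecutive blocks with weights $\theta_1,\theta_2,\ldots$ and outputs $U^1,U^2,\ldots$. For each $k$, let $\tilde\theta_k$ be a function of $\theta_{1:k}$ and independent noise, and let $\tilde U^k$ be a function of $(\tilde\theta_k,\theta_{1:k-1},X)$. Then*
$$\mathcal L_T\le\sum_k\left(\frac{\mathbb I(\theta_k;\tilde\theta_k|\theta_{1:k-1})}T+\frac{\mathbb E\|U^k-\tilde U^k\|^2}{2\sigma^2}\right).$$

*Proof.* Let $\mathbf X,\mathbf Y$ collect the inputs and labels. Let $\tilde f_k$ be the result of passing $\tilde U^k$ through the true later layers. Then
$$\begin{aligned}T\mathcal L_T&\overset{(a)}\le\sum_k\mathbb I(\mathbf Y;\theta_k|\theta_{-k},\mathbf X)\\&\overset{(b)}\le\sum_k\Big(\mathbb I(\theta_k;\tilde\theta_k|\theta_{1:k-1})+\mathbb I(\mathbf Y;\theta_k|\tilde\theta_k,\theta_{-k},\mathbf X)\Big)\\&\overset{(c)}\le\sum_k\Big(\mathbb I(\theta_k;\tilde\theta_k|\theta_{1:k-1})+\frac T{2\sigma^2}\mathbb E(f(X)-\tilde f_k(X))^2\Big),\end{aligned}$$
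where $(a)$ uses the chain rule and independence of the blocks, $(b)$ uses the chain rule and data processing, and $(c)$ replaces the conditional law of $\mathbf Y$ by the Gaussian centered at $\tilde f_k$. The later layers are nonexpansive and independent of $(U^k,\tilde U^k)$, which completes the proof. ∎

We call the two numerators the *rate* and the *distortion* of the block. A single layer with $p$ weights can be encoded by adding Gaussian noise with $\delta^2$ times the variance of a weight. This has rate at most $\frac p2\ln(1+\delta^{-2})$ and distortion at most $\delta^2$. Doing so for every layer with $\delta^2=\sigma^2P/(LT)$, or encoding nothing, gives
$$\mathcal L_T\le\min\left\{\frac P{2T}\left(1+\ln\left(1+\frac{LT}{\sigma^2P}\right)\right),\ \frac1{2\sigma^2}\right\}\tag{3}$$
under both priors. The first expression is essentially the bound of Jeon and Van Roy.

## 4 An Upper Bound for All Depths

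Throughout this section the prior is Gaussian.

### 4.1 Preliminary Results

Call a product $F=M_n\cdots M_1$ of $N\times N$ matrices *isotropic* if, given everything drawn before $M_i$, the rows of $M_i$ are iid with second moment matrix $I/N$. Then $\mathbb E\|F\|_{\rm F}^2=N$, and $\|Fu\|_{L^2}=\|u\|_{L^2}$ for every $u$ determined before $M_1$.

**Lemma 2 (long products have low rank).** *If $F$ is an isotropic product of $n$ factors and $1\le k<N$, then*
$$\mathbb E\,s_{k+1}(F)^2\le\frac{eN}k\,e^{-nk/(2N)}.$$

*Proof.* Let $j=k+1$. For a fixed $N\times j$ matrix $Q$ and a single factor $M$,
$$\mathbb E\det(Q^\top M^\top MQ)\overset{(a)}=\binom Nj\frac{j!}{N^j}\det(Q^\top Q)\le e^{-jk/(2N)}\det(Q^\top Q),$$
where $(a)$ uses the Cauchy–Binet formula and the identity $\mathbb E\det[y_1,\ldots,y_j]^2=j!\det\mathbb E[y_1y_1^\top]$ for iid vectors. The sum of the $j\times j$ principal minors of $F^\top F$ is at least $s_j(F)^{2j}$. Therefore $\mathbb Es_j(F)^{2j}\le\binom Nje^{-njk/(2N)}$, and Jensen's inequality gives the claim. ∎

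**Lemma 3 (encoding a product).** *Let $F$ be an isotropic product of $n$ factors, let $\delta\in(0,1]$, and let $\lambda=\ln(en/\delta^2)$. There is a randomized function $\tilde F$ of $F$ such that, for every $u$ determined before $M_1$,*
$$\mathbb I(F;\tilde F)\le N\lambda\left(1+\frac{2N\lambda}n\right),\qquad\|(F-\tilde F)u\|_{L^2}\le2\delta\|u\|_{L^2}.$$

*Proof.* Let $k=\min\{N,\lceil2N\lambda/n\rceil\}\ge N/n$. Let the columns of $Q$ be the top $k$ right singular vectors of $F$. Set $\tilde F=(FQ+G)(Q+G')^\top$, where $G,G'$ have independent $\mathcal N(0,\delta^2/N)$ entries. Since $\mathbb E\|FQ\|_{\rm F}^2\le N$ and $\|Q\|_{\rm F}^2\le N$, the Gaussian channel capacity bounds the rate by $Nk\ln(1+N/(k\delta^2))\le Nk\lambda$. Moreover,
$$\tilde F-F=(FQQ^\top-F)+GQ^\top+FQG'^\top+GG'^\top .$$
Applied to $u$, the four terms are uncorrelated. Each has mean square at most $\delta^2\mathbb E\|u\|^2$, the first by Lemma 2 and the others by direct computation. ∎

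We will linearize the network around a reference trajectory. Let $R_0$ be the all-ones vector. Let $R_\ell=\phi(A_\ell R_{\ell-1})$, reset to the all-ones vector if it vanishes. By homogeneity, layer $\ell$ maps the ray $\mathbb R_+R_{\ell-1}$ into the ray $\mathbb R_+R_\ell$. Let $\rho_\ell$ be the distance from $U_\ell$ to $\mathbb R_+R_\ell$.

**Lemma 4 (nonlinearity forces alignment).** *For all $1\le\ell<L$,*
$$\gamma\|\rho_\ell\|_{L^2}\le\frac C{\min\{\ell,N\}}.$$

*Proof.* Extend the network to infinite depth and let $x_\ell=\mathbb E\rho_\ell^2$. Since $x_\ell\le1$, we may assume that $\gamma N$ exceeds a large constant. By nonexpansiveness, $\rho_\ell^2$ is a supermartingale. We consider two cases for the state at layer $\ell$.

*Small angle.* Suppose $U_\ell\ne0$ makes angle at most $\pi/4$ with $R_\ell$. Apply (2) to $U_\ell$ and its projection on the ray. The conditional mean of $\rho_{\ell+1}^2$ is then at most $\rho_\ell^2-c\gamma\rho_\ell^3/\|U_\ell\|$.

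*Large angle.* Otherwise $\rho_\ell^2\ge\|U_\ell\|^2/2$. Let $u_j,v_j$ be the images, after $j$ further layers, of $U_\ell$ and of the point of the ray with the same norm. By homogeneity we take that norm to be one. Put $y_j=\mathbb E[\|u_j\|\|v_j\|-\langle u_j,v_j\rangle]$. By Cauchy–Schwarz, $\mathbb E\|u_j\|\|v_j\|$ is nonincreasing and at most one. Hence (2) and Hölder's inequality give $y_{j+1}\le y_j-c\gamma y_j^{3/2}$, so $y_n\le C/(\gamma n)^2$.

Each of $\|u_n\|^2$ and $\|v_n\|^2$ is a product of $n$ independent variables with mean one and variance at most $5/N$. Therefore
$$\mathbb E\|u_n-v_n\|^2=2y_n+\mathbb E(\|u_n\|-\|v_n\|)^2\le\frac C{(\gamma n)^2}+4(e^{5n/N}-1)\le\frac14$$
for $n=\lceil C_1/\gamma\rceil$ with $C_1$ large. So the conditional mean of $\rho_{\ell+n}^2$ is at most $\rho_\ell^2/2$.

One of the two cases contributes at least half of $x_\ell$. If it is the first, Hölder's inequality and $\mathbb E\|U_\ell\|^2=1$ give $x_{\ell+1}\le x_\ell-c\gamma x_\ell^{3/2}$. If it is the second, $x_{\ell+n}\le\frac34x_\ell$. Thus $x^{-1/2}$ gains $c\gamma$ in one step or $c\gamma n$ in $n$ steps. It follows that $x_\ell^{-1/2}\ge1+c\gamma(\ell-n)_+$, which is at least a constant times $\gamma\ell$. ∎

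Now consider a block of $m$ hidden layers following layer $k\ge1$. Relabel them $1,\ldots,m$, so that the block has input $U_0$. Define
$$S_j=\operatorname{diag}(\operatorname{sgn}(A_jR_{j-1})),\qquad M_j=(aI+bS_j)A_j,$$
$$F_j=M_m\cdots M_{j+1},\qquad K_j=-S_jA_jM_{j-1}\cdots M_1,$$
with $F_m=I$. By the symmetry $A_j\to-A_j$, the matrices $F_j$ and $K_j$ are isotropic products of $m-j$ and $j$ factors.

**Lemma 5 (a block is nearly one hidden layer).** *Let $\rho=\|\rho_k\|_{L^2}$ and*
$$\hat U=F_0U_0+2b\sum_{j=1}^mF_j\,\mathrm{ReLU}(K_jU_0),\tag{4}$$
*with the sum omitted if $m\gamma>1$. Then $\|U_m-\hat U\|_{L^2}\le25m\gamma\rho$. If $m=1$, then $\hat U=U_m$.*

*Proof.* Let $r_j(u)=\phi(A_ju)-M_ju=2b\,\mathrm{ReLU}(-S_jA_ju)$. This function vanishes on the reference ray. Let $v_0$ be the point of the ray nearest to $U_0$, and let $v_j$ be its trajectory. Then $v_j=M_jv_{j-1}$ and $\|U_j-v_j\|_{L^2}\le\rho$. If $m\gamma>1$, the claim follows from
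$$U_m-F_0U_0=(U_m-v_m)-F_0(U_0-v_0).$$

Now let $m\gamma\le1$. Consider any adapted recursion
$$e_0=0,\qquad e_j=M_je_{j-1}+r_j(u_{j-1})-r_j(u'_{j-1}),\qquad\|u_j-u_j'\|_{L^2}\le\eta .$$
The difference of residuals is even in $A_j$ and has $L^2$ norm at most $2b\eta$. It is therefore uncorrelated with the odd part $aA_je_{j-1}$ of $M_je_{j-1}$, and
$$\|e_j\|_{L^2}^2\le\|e_{j-1}\|_{L^2}^2+4\gamma\eta\|e_{j-1}\|_{L^2}+4\gamma\eta^2 .$$
So $x=\max_{j\le m}\|e_j\|_{L^2}$ satisfies $x^2\le4m\gamma(\eta x+\eta^2)$, whence $x\le5\sqrt{m\gamma}\,\eta$.

Let $V_j=M_j\cdots M_1U_0$. The choice $(u,u')=(U,v)$ gives $e_j=U_j-V_j$, so $\|U_j-V_j\|_{L^2}\le5\sqrt{m\gamma}\,\rho$. The choice $(u,u')=(U,V)$ gives $e_m=U_m-\hat U$, which proves both claims. ∎

### 4.2 Main Result

**Theorem 6 (error upper bound at every depth).** *For all $d,N,T\ge1$, $L\ge2$, $\gamma\in[0,1]$, and $\sigma\in(0,1]$, under the Gaussian prior,*
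$$\mathcal L_T\le\frac{Nd\,\Lambda}{2T}+C\Lambda^{5/2}\frac N{\sigma\sqrt T},\qquad\text{where }\ \Lambda=\ln\left(e+\frac T{\sigma^2N^2}+\min\{L,N\}\right).$$

*Proof.* Let $\alpha=T/(\sigma^2N^2)$ and $h=(\Lambda^3/\alpha)^{1/2}$. The second term of the bound equals $C\Lambda h/\sigma^2$, so by (3) we may assume $h<1$. Let $C_0$ be a large constant.

*Case $L\le C_0N\Lambda$.* Encode the first and last layers individually with $\delta=h$. Together they have rate at most $N(d+1)\Lambda/2$ and distortion at most $2h^2$.

Partition the other layers so that the block following layer $k$ has length $m=\lceil h\min\{k,N\}\rceil$, truncating the final block. There are at most $C\Lambda/h$ blocks. Either $m=1$ or $m\le2h\min\{k,N\}$. In both cases, Lemmas 4 and 5 give $\|U_m-\hat U\|_{L^2}\le Ch$.

Encode the products $F_0,\ldots,F_{m-1},K_1,\ldots,K_m$ by Lemma 3, with $\delta=h/m$ and independent noise. Since $m\le\min\{L,N\}$, we have $\lambda\le C\Lambda$. The rate of the block is then at most
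$$C\sum_{n=1}^mN\Lambda\left(1+\frac{N\Lambda}n\right)\le CN^2\Lambda^3 .$$
Let $\tilde U$ be (4) with the encoded products substituted. The error in the $j$th summand is
$$F_j\big(\mathrm{ReLU}(K_jU_0)-\mathrm{ReLU}(\tilde K_jU_0)\big)+(F_j-\tilde F_j)\,\mathrm{ReLU}(\tilde K_jU_0).$$
Both matrices act on vectors determined before layer $j+1$, so this has $L^2$ norm at most $2\delta+2\delta(1+2\delta)$. Hence $\|\hat U-\tilde U\|_{L^2}\le18h$. Lemma 1 now yields
$$\mathcal L_T\le\frac{Nd\Lambda}{2T}+\frac{C\Lambda}h\left(\frac{N^2\Lambda^3}T+\frac{h^2}{\sigma^2}\right)=\frac{Nd\Lambda}{2T}+\frac{2C\Lambda h}{\sigma^2}.$$

*Case $L>C_0N\Lambda$.* Jensen's inequality over the signs of the pre-activations gives
$$\mathbb E\|\phi(Au)\|\le\|u\|\,\mathbb E\sqrt{\chi_N^2/N}\le e^{-c/N}\|u\|.$$
Thus $\mathbb E|f(X)|\le\alpha^{-2}$, and the event $\{|f(X)|>\alpha^{-1/2}\}$ has probability $p\le1/\alpha$. Then
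$$\mathcal L_T\overset{(a)}\le\mathbb I(f(X_0);Y_1)\overset{(b)}\le2\sqrt p+\frac1{2\alpha\sigma^2}+\frac p2\ln\left(1+\frac1{p\sigma^2}\right)\le\frac C{\sigma^2\sqrt\alpha},$$
where $(a)$ follows from (1), and $(b)$ conditions on the indicator of the event, whose entropy is at most $2\sqrt p$, and applies the Gaussian capacity bound. ∎

The proof is unchanged if a ReLU is applied to the output, and shrinking the signal can only reduce $\mathcal L_T$. Theorem 6 therefore covers the process of Jeon and Van Roy in particular.

> **Summary.** A block of layers can be described with $\tilde O(N^2)$ nats. A total of $\tilde O(1/h)$ blocks, each with distortion $O(h^2)$, covers a network of any depth.

## 5 Lower Bounds

In this section $d=N$, $\sigma=1$, $\gamma=1/L$, and $T=\lceil\alpha N^2\rceil$. We fix $\alpha>0$ and $L\ge L_0$, where $L_0$ is a large absolute constant, and let $N\to\infty$. Terms written $O(\cdot)$ or $o(1)$ may depend on $L$ and $\alpha$, but $c$ and $C$ do not. Note that $a^L\ge1/2$.

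### 5.1 Data Generating Process

We first write the same processes in a different way. Let $O_1,\ldots,O_{L-1}$ be independent Haar orthogonal matrices, and let $O_0$ and $O_L$ be identities. Give layer $\ell$ the weights $O_\ell A_\ell O_{\ell-1}^\top$. If $A=(A_1,\ldots,A_L)$ is Gaussian, these weights have the Gaussian prior. If instead $A_\ell=I$ for $\ell<L$, they have the orthogonal prior. We reveal $A$ to the learner and hide only the rotations.

In rotated coordinates the network is
$$Z_\ell=A_\ell U_{\ell-1},\qquad U_\ell=(aI+b\Sigma_\ell)Z_\ell,\qquad\Sigma_\ell=O_\ell^\top\operatorname{diag}(\operatorname{sgn}(O_\ell Z_\ell))\,O_\ell .$$
With $A_{\ell:i}=A_\ell\cdots A_i$, this unrolls to
$$Z_\ell=a^{\ell-1}A_{\ell:1}X+b\sum_{i=1}^{\ell-1}a^{\ell-1-i}A_{\ell:i+1}O_i^\top|O_iZ_i|.\tag{5}$$
Let $B_\ell=\sqrt N\,\nabla_{U_\ell}f$, so that $B_{\ell-1}=A_\ell^\top(aI+b\Sigma_\ell)B_\ell$. Let $\bar B_\ell=\sqrt NA_{L:\ell+1}^\top$. Since $\Sigma_\ell$ is odd in $O_\ell$, backward induction gives
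$$\mathbb E[B_\ell\,|\,A,X,O_{1:\ell}]=a^{L-1-\ell}\bar B_\ell.\tag{6}$$

From now on $X=X_{T-1}$ is the test input. Let $\mathrm{mmse}(A)$ be the least mean squared error for estimating $f(X)$ from $(H_{T-1},Y_T)$, given $A$. In a Gaussian channel, mutual information is half the integral of the minimum mean squared error over the signal-to-noise ratio, and the integrand is nonincreasing (Guo et al., 2005). Together with (1), this gives
$$\mathcal L_T\ge\tfrac12\,\mathbb E[\mathrm{mmse}(A)].\tag{7}$$

### 5.2 Preliminary Results

We will construct a perturbation of the rotations that moves $f(X)$ but barely moves $f$ at the other inputs. It acts on subspaces with the following properties. Let $\mathcal J$ and $\mathcal I$ be the sets of integers in $[L/4,3L/4]$ and $[L/2,3L/4]$.

**Definition 7 (admissibility).** Let $w$ be an integer in $[1,L/4]$. Consider a deterministic sequence, indexed by $N$, of weights $A$ with invertible hidden layers and orthogonal projections $(\Pi_\ell)_{\ell\in\mathcal J}$. It is *$(w,\kappa,\Omega)$-admissible* if:

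1. For $1\le i\le\ell<L$, we have $\|A_{\ell:i}\|_{\rm op}=O(1)$, $\tau(A_{\ell:i}A_{\ell:i}^\top)\to1$, and $\|\bar B_\ell\|\to1$.
2. For $\ell\in\mathcal J$, we have $\Pi_\ell\bar B_\ell=0$, $\tau(\Pi_\ell)\ge\frac13$, and $\nu_\ell^2:=\tau((I-\Pi_\ell)A_{\ell:1}A_{\ell:1}^\top)\ge\frac13$.
3. For $\ell\in\mathcal I$ and $\ell-w\le i<\ell$, we have $\|A_{\ell:i+1}\|_{\rm op}^2\le\kappa$ and $\tau(\Pi_\ell A_{\ell:i+1}A_{\ell:i+1}^\top)\ge\frac13$.
4. With $\omega_\ell=\|B_\ell\|\|\Pi_\ell Z_\ell\|+\|\Pi_\ell B_\ell\|\|Z_\ell\|$, we have $\sum_{\ell\in\mathcal I}\mathbb E\omega_\ell^2\le\Omega$.

Fix an admissible sequence for this subsection. For $\ell\in\mathcal J$, let $\bar Z_\ell=\nu_\ell^{-1}(I-\Pi_\ell)A_{\ell:1}X$. Let $\mathrm{He}_n$ be the $n$th probabilists' Hermite polynomial. For $\ell\in\mathcal I$, define
$$p_\ell=\Pi_\ell O_\ell^\top\big(\mathrm{He}_5(O_\ell\bar Z_\ell)\odot\sin(O_\ell\bar B_\ell)\big),\qquad q_\ell=\frac1{\sqrt w}\sum_{i=\ell-w}^{\ell-1}\Pi_\ell A_{\ell:i+1}O_i^\top\mathrm{He}_6(O_i\bar Z_i).$$
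Let $D_\ell$ be the derivative at $t=0$ along $O_\ell\mapsto O_\ell e^{t\Xi_\ell}$, where $\Xi_\ell=N^{-3/2}(p_\ell q_\ell^\top-q_\ell p_\ell^\top)$. Let $D=\sum_{\ell\in\mathcal I}D_\ell$.

Almost surely no pre-activation vanishes, and $D_\ell U_\ell=b(\Sigma_\ell\Xi_\ell-\Xi_\ell\Sigma_\ell)Z_\ell$. Dropping the index $\ell$ on the right,
$$D_\ell f(x)=b\big(\langle p,\Sigma B\rangle\langle q,Z\rangle-\langle q,\Sigma B\rangle\langle p,Z\rangle-\langle p,B\rangle\langle q,\Sigma Z\rangle+\langle q,B\rangle\langle p,\Sigma Z\rangle\big).\tag{8}$$
Here $Z,B,\Sigma$ are evaluated at $x$, whereas $p,q$ are always built from the test input $X$.

**Lemma 8 (van Trees inequality for rotations).** *If $X'$ is an independent copy of $X$, then*
$$\mathrm{mmse}(A)\ge\frac{(\mathbb E\,Df(X))^2}{\sum_{\ell\in\mathcal I}\mathbb E\|p_\ell\|^2\|q_\ell\|^2+\mathbb E(Df(X))^2+T\,\mathbb E(Df(X'))^2}.$$

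*Proof.* Let $O'$ be orthogonal and equal to the identity on the kernel of $\Pi_\ell$. The substitution $O_\ell\mapsto O_\ell O'$ preserves Haar measure and fixes $O_\ell\bar Z_\ell$, $O_\ell\bar B_\ell$, and $q_\ell$. It therefore sends $p_\ell$ to $O'^\top p_\ell$.

Take coordinates in which the range of $\Pi_\ell$ is spanned by $e_1,\ldots,e_r$. Let $\partial_{jk}$ differentiate along the generator $e_je_k^\top-e_ke_j^\top$. Then $D_\ell=N^{-3/2}\sum_{j<k\le r}(p_jq_k-q_jp_k)\partial_{jk}$, and $\partial_{jk}(p_jq_k-q_jp_k)=-p_jq_j-p_kq_k$. Integration by parts gives, for every Lipschitz function $g$ of the rotations,
$$\mathbb E[D_\ell g]=\mathbb E[g\,G_\ell],\qquad G_\ell=\frac{r-1}{\sqrt N}\langle p_\ell,q_\ell\rangle .$$
Given $(X,O_{1:\ell-1})$, the vector $q_\ell$ is fixed and $p_\ell$ is spherically symmetric in the range of $\Pi_\ell$. So the $G_\ell$ are martingale differences, and $\mathbb EG_\ell^2\le\mathbb E\|p_\ell\|^2\|q_\ell\|^2$.

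Let $\hat f$ be the optimal estimator. For fixed data, take $g$ to be $f(X)-\hat f$ times the likelihood. Summing over $\ell$ and integrating over the data gives
$$\mathbb E\,Df(X)=\mathbb E\left[(f(X)-\hat f)\Big(\sum_{\ell\in\mathcal I}G_\ell-\sum_{t=0}^{T-1}W_{t+1}Df(X_t)\Big)\right].$$
The claim follows by Cauchy–Schwarz and independence of the noise. ∎

We evaluate the numerator with a standard property of Haar matrices.

**Lemma 9 (even functions of a rotation).** *Let $O$ be Haar and independent of $(y_1,\ldots,y_k,y)$. Suppose that the Gram matrix of $y_1,\ldots,y_k$ converges in probability to a constant $\Gamma$, and that $\|y\|$ is bounded in probability. Let $g\sim\mathcal N(0,\Gamma)$. Let $\psi,\psi':\mathbb R^k\to\mathbb R$ be even, polynomially bounded, and almost surely continuous at $g$. Write $[\psi]=O^\top\psi(Oy_1,\ldots,Oy_k)$. For deterministic $K$ with $\|K\|_{\rm op}=O(1)$, in probability,*
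$$\langle[\psi],y\rangle\to0,\qquad\langle[\psi],K[\psi']\rangle-\tau(K)\,\mathbb E[\psi(g)\psi'(g)]\to0 .$$

*Proof.* Represent $O$ on the span of the given vectors by orthonormalizing Gaussian vectors. By the law of large numbers, averages over the rows of $(Oy_1,\ldots,Oy_k,Oy)$ approach the corresponding Gaussian expectations. This gives the first limit by parity, and the second when $K=I$.

In particular, $[\psi]$ and $[\psi']$ have vanishing components in the span of $y_1,\ldots,y_k$. Their joint law is invariant under rotations fixing that span. For bounded $u,u'$ in its complement and a Haar rotation $O'$ of the complement, $\langle O'u,KO'u'\rangle$ has mean $\tau(K)\langle u,u'\rangle+O(1/N)$ and variance $O(1/N)$. This gives the second limit. ∎

**Lemma 10 (effect on the test input).** *We have $\mathbb E\,Df(X)\ge c\sqrt w-o(1)$. Moreover, $\|p_\ell\|$ and $\|q_\ell\|$ are at most $C$ plus terms whose moments all tend to zero.*

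*Proof.* All norms below have bounded moments of every order, so limits in probability also hold in all moments. By passing to subsequences, we may assume that all normalized traces converge.

Apply Lemma 9 to (5), inductively in $\ell$. Terms with different indices are asymptotically orthogonal, by the first limit applied to the later rotation. Hence
$$\|Z_\ell\|^2\to a^{2(\ell-1)}+\gamma\sum_{i=1}^{\ell-1}a^{2(\ell-1-i)}=1 .$$
Similarly, for $\ell\in\mathcal J$, we have $\|\bar Z_\ell\|\to1$ and $\langle\bar Z_\ell,Z_\ell\rangle\to\beta_\ell:=\lim a^{\ell-1}\nu_\ell\ge c$. The deterministic vector $\bar B_\ell$ is asymptotically orthogonal to both $Z_\ell$ and $\bar Z_\ell$. Lemma 9 then gives $\|p_\ell\|^2\le5!+o(1)$, $\|q_\ell\|^2\le6!+o(1)$, and $\langle p_\ell,Z_\ell\rangle\to0$.

By (6), we may replace $B_\ell$ with $a^{L-1-\ell}\bar B_\ell$ in the expectation of (8). The last two terms then vanish because $\Pi_\ell\bar B_\ell=0$, and the second tends to zero.

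For the first term, let $g,\bar g$ be standard Gaussians with correlation $\beta$, and let $c_*=6/\sqrt{2\pi}$. Then $\mathbb E[\mathrm{He}_5(\bar g)\operatorname{sgn}g]=c_*\beta^5$, $\mathbb E[\mathrm{He}_6(\bar g)|g|]=c_*\beta^6$, and $\mathbb E[g\sin g]=e^{-1/2}$. Up to $o(1)$, Lemma 9 and (5) give
$$\langle p_\ell,\Sigma_\ell\bar B_\ell\rangle=\tau(\Pi_\ell)\,c_*\beta_\ell^5e^{-1/2}\ge c,$$
$$\langle q_\ell,Z_\ell\rangle=\frac b{\sqrt w}\sum_{i=\ell-w}^{\ell-1}a^{\ell-1-i}\,\tau(\Pi_\ell A_{\ell:i+1}A_{\ell:i+1}^\top)\,c_*\beta_i^6\ge cb\sqrt w .$$
Each $\ell\in\mathcal I$ thus contributes at least $c\gamma\sqrt w-o(1)$, and $\gamma|\mathcal I|\ge c$. ∎

The next lemma is the reason for using Hermite polynomials of high degree.

**Lemma 11 (effect on the data).** *We have*
$$\mathbb E(Df(X))^2\le C\Omega+o(1),\qquad N^2\,\mathbb E(Df(X'))^2\le C\kappa\Omega/L+o(1).$$

*Proof.* Both $p_\ell$ and $q_\ell$ lie in the range of $\Pi_\ell$, and $\Sigma_\ell$ is orthogonal. So (8) has the form $D_\ell f(x)=p_\ell^\top Q_\ell(x)q_\ell$, where $Q_\ell=\Pi_\ell Q_\ell\Pi_\ell$ and $\|Q_\ell(x)\|_{\rm F}\le2b\,\omega_\ell(x)/N$. In particular, $|D_\ell f(X)|\le2b\|p_\ell\|\|q_\ell\|\omega_\ell$. The first claim follows from Lemma 10, Cauchy–Schwarz over $\ell$, and $\gamma L=1$.

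For the second claim, condition on $X'$ and all rotations. The variables $g_{\ell j}=(O_\ell\bar Z_\ell)_j$ are linear in $X$, hence jointly Gaussian. The quantity $Df(X')$ is a linear combination of the products
$$\mathrm{He}_5(g_{\ell j})\,\mathrm{He}_6(g_{ik}),\qquad\ell\in\mathcal I,\quad\ell-w\le i<\ell,\quad1\le j,k\le N.\tag{9}$$
The coefficients for the pair $(\ell,i)$ form the matrix
$$w^{-1/2}\operatorname{diag}(\sin(O_\ell\bar B_\ell))\,O_\ell\,Q_\ell(X')\,A_{\ell:i+1}O_i^\top .$$
The sum of all squared coefficients is therefore at most $4\gamma\kappa N^{-2}\sum_\ell\omega_\ell(X')^2$. It remains to bound the operator norm of the second moment matrix of the variables (9).

Let $\Gamma$ be the covariance matrix of the $g_{\ell j}$, and let $\mu$ be the largest absolute entry of $\Gamma-I$. Each entry of $\Gamma$ is a bilinear form, of operator norm $O(1)$, in rows of Haar matrices. Diagonal entries have mean one and the others have mean zero. By concentration on the sphere and a union bound, $\|\mu\|_{L^s}=O(N^{-0.45})$ for every finite $s$.

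A joint moment of two variables in (9) is the expectation of four Hermite factors with total degree $22$. By the diagram formula, it is a sum over pairings of $22$ half-edges. An edge between two factors has weight equal to their covariance, and a loop at a factor has weight equal to its variance minus one.

If the two variables in (9) are distinct, then, because $i<\ell$, at least two of the four factors carry an index shared with no other factor. These factors have at least ten half-edges, so every pairing has at least five edges of absolute weight at most $\mu$. There are at most $N^2L^2$ variables. By Gershgorin's theorem, the operator norm is at most
$$C(1+\mu)^{11}(1+N^2L^2\mu^5),$$
which tends to $C$ in all moments. The claim follows from condition 4 and Hölder's inequality. ∎

Lemmas 8, 10, and 11 show that every $(w,\kappa,\Omega)$-admissible sequence satisfies
$$\liminf_{N\to\infty}\mathrm{mmse}(A)\ge\frac{c\,w}{L+\Omega+\alpha\kappa\Omega/L}.\tag{10}$$

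### 5.3 Main Results

We use one result from random matrix theory. For fixed $j$, let $F$ be a product of $j$ independent $N\times N$ matrices with iid $\mathcal N(0,1/N)$ entries. Then, in probability,
$$\tau(FF^\top)\to1,\qquad\|F\|_{\rm op}^2\to(j+1)^{j+1}/j^j<6j.\tag{11}$$
The second limit combines the strong convergence theorem of Schultz (2005) with the edge of the Fuss–Catalan law (Penson and Życzkowski, 2011).

**Theorem 12 (Gaussian error lower bound).** *For all $L\ge L_0$ and $\alpha>0$, if $d=N$, $\sigma=1$, $\gamma=1/L$, and the prior is Gaussian, then*
$$\liminf_{N\to\infty}\mathcal L_{\lceil\alpha N^2\rceil}\ge\frac c{\ln L}\min\left\{1,\ \frac1{\sqrt\alpha},\ \frac L\alpha\right\}.$$

*Proof.* Let $w$ be an integer with $1\le w\le c_0L/\ln L$. Set $k=\lfloor N/(25w)\rfloor$ and $n=\lceil C_1w\ln L\rceil$. For $C_1$ and $N$ large, Lemma 2 gives $\mathbb Es_{k+1}^2\le L^{-2}$ for products of $n$ factors. For $c_0$ small, $n\le L/8$.

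For $\ell\in\mathcal J$, let $F=A_{\ell:\ell-n+1}$ and $F'=A_{\ell+n:\ell+1}$. Let $\Pi_\ell$ project onto the orthogonal complement of $\bar B_\ell$, the top $k$ left singular vectors of $F$, and the top $k$ right singular vectors of $F'$.

*Conditions 1–3.* By (11), conditions 1 and 3 hold with $\kappa=6w$ and probability tending to one. Here we use that $I-\Pi_\ell$ has rank at most $2k+1$, and that $6w(2k+1)/N\le\frac12$ for large $N$. Also, $\mathbb E[1-\nu_\ell^2]\le\mathbb Es_{k+1}(F)^2\le L^{-2}$, so condition 2 fails with probability at most $2/L$.

*Condition 4.* Expectations now include $A$. Let $\mathcal F_\ell$ be generated by $(X,A_{1:\ell},O_{1:\ell})$. Since $\Sigma_j$ is odd in $O_j$ and $\Sigma_j^2=I$, backward induction gives
$$\mathbb E[B_\ell B_\ell^\top|\mathcal F_\ell]=I,\qquad\mathbb E[B_\ell(F'^\top B_{\ell+n})^\top|\mathcal F_\ell]=a^nI.\tag{12}$$
The same oddness gives $\mathbb E\langle Z_\ell,FU_{\ell-n}\rangle=a^{n-1}$. By the choice of $\Pi_\ell$,
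$$\begin{aligned}\|\Pi_\ell Z_\ell\|&\le\|Z_\ell-FU_{\ell-n}\|+s_{k+1}(F)\|U_{\ell-n}\|,\\ \|\Pi_\ell B_\ell\|&\le\|B_\ell-F'^\top B_{\ell+n}\|+s_{k+1}(F')\|B_{\ell+n}\|.\end{aligned}$$
The first right-hand side is $\mathcal F_\ell$-measurable and has mean square at most $4(1-a^n)+2L^{-2}\le Cn\gamma$. The second obeys the same bound conditionally on $\mathcal F_\ell$. Hence $\mathbb E\omega_\ell^2\le Cn\gamma$. By Markov's inequality, condition 4 holds with $\Omega=Cw\ln L$ and probability at least $3/4$.

All four conditions thus hold on an event of probability at least $1/2$, with deterministic tolerances in condition 1. For each $N$, apply (10) to a nearly worst $A$ in this event. With (7) and $\Omega\le CL$, we obtain
$$\liminf_{N\to\infty}\mathcal L_T\ge\frac{c\,w}{L+\alpha w^2\ln L/L}.$$

Let $w_*=c_0L/(\max\{1,\sqrt\alpha\}\ln L)$. If $w_*\ge1$, take $w=\lfloor w_*\rfloor$, which gives the bound $cw_*/L$. Otherwise take $w=1$, which gives $c\min\{1/L,\,L/(\alpha\ln L)\}$, and note that $1/L>w_*/L$. ∎

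Orthogonal products do not lose rank. This allows a long window $w$ at no cost in $\kappa$.

**Theorem 13 (orthogonal error lower bound).** *For all $L\ge L_0$ and $\alpha>0$, if $\sigma=1$, $\gamma=1/L$, and the prior is orthogonal, then*
$$\liminf_{N\to\infty}\mathcal L_{\lceil\alpha N^2\rceil}\ge c\min\{1,\ L/\alpha\}.$$

*Proof.* Here $A_\ell=I$ for $\ell<L$. Let each $\Pi_\ell$ be a projection of rank $\lfloor N/2\rfloor$ that annihilates $A_L^\top$. Conditions 1–3 hold with $w=\lfloor L/4\rfloor$ and $\kappa=1$, with probability tending to one. The first identity in (12) remains valid, so $\mathbb E\omega_\ell^2\le4$. Condition 4 therefore holds with $\Omega=16L$ and probability at least $3/4$. The result follows from (7) and (10). ∎

**Corollary 14 (learning curves and rate-distortion functions).** *In the setting of this section, fix $L\ge L_0$, $\alpha>0$, and $0<\epsilon\le c/\ln L$. For all sufficiently large $N$,*
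$$\begin{aligned}\text{Gaussian prior:}\quad&\mathcal L_T=\tilde\Theta\big(\min\{1,\ N/\sqrt T,\ P/T\}\big),&&\mathbb H_\epsilon=\tilde\Theta\big(N^2\min\{L,1/\epsilon\}\big),\\ \text{orthogonal prior:}\quad&\mathcal L_T=\tilde\Theta\big(\min\{1,\ P/T\}\big),&&\mathbb H_\epsilon=\tilde\Theta(N^2L).\end{aligned}$$
*The notation hides only absolute constants and powers of $\ln(L+\alpha)$ or $\ln(L/\epsilon)$.*

*Proof.* The learning curves follow from (3) and Theorems 6, 12, and 13. By (1), $\mathcal L_T<\epsilon$ implies $\mathbb H_\epsilon\le T\epsilon$, and $\mathcal L_T\ge2\epsilon$ implies $\mathbb H_\epsilon\ge T\epsilon$. Apply these at the horizons where the upper and lower bounds cross $\epsilon$ and $2\epsilon$. ∎

> **Summary.** For the shaped ReLU with Gaussian weights, error $\epsilon$ costs the information of about $\min\{L,1/\epsilon\}$ layers. With orthogonal weights, it costs that of all $L$ layers.

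## 6 Conclusion

**Summary.** A deep network with independent Gaussian weights can be learned from far fewer samples than it has weights. Its error is $\tilde O(Nd/T+N/\sqrt T)$ at every depth, and the shaped ReLU attains the square-root term over a range of horizons spanning a factor of $L^2$. An exactly Bayesian learner of a well-specified parametric model can therefore improve more slowly than $1/T$ for a long time. Such a rate is not by itself evidence of an inefficient training algorithm.

**Future Research.** Our lower bounds concern $\gamma=1/L$ and $d=N$, with the width sent to infinity first. They match the upper bounds only up to logarithms, and we do not claim that Theorem 6 is tight for a fixed slope such as the ReLU. It would be useful to obtain lower bounds when the depth is proportional to the width, to extend the block encoding to transformers, and to learn whether an efficient algorithm can attain these rates.
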